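# BAYESIAN COMPRESSED SENSING: RECOVERY GUARANTEES AT POSITIVE NOISE VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove recovery guarantees for greedy fast marginal likelihood maximisation at positive noise variance, including its re-estimation and deletion steps. Karseras, Leung and Dai showed that zero-variance limits of this algorithm recover $s$-sparse signals from noiseless data when the coherence is below $0.375/s$. We extend their theorem to positive variance and noisy data, with the optimal coherence bound $1/(2s-1)$. Our main result replaces coherence by a one-sided restricted isometry condition of order $O(s)$, with any constant below one. This reduces the number of measurements from order $s^2$ to order $s\log(en/s)$, uniformly in the signal-to-noise ratio. The error decreases geometrically to a floor that, for a suitable model variance, is of minimax order.

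***Index Terms***— Sparse Bayesian learning, marginal likelihood, coherence, restricted isometry

## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) [1] assigns a prior variance to each coefficient and fits these variances by minimising a non-convex cost. The algorithm of Tipping and Faul [2] does so one coordinate at a time, and it is the inference method behind Bayesian compressive sensing [3]. The minima of the cost were studied in [4], but that analysis does not determine where the algorithm goes.

Karseras, Leung and Dai [5] approached this question by letting the noise variance tend to zero. Their Theorem 2 gives exact recovery for three selection criteria when the coherence satisfies $t<0.375/s$. In this limit the values of the active hyper-parameters no longer affect the estimate, and the method becomes a least-squares pursuit. Ament and Gomes [6] identified such a limit with stepwise regression, for which they proved guarantees with noisy data.

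Much is known about least-squares pursuits. Orthogonal Matching Pursuit (OMP) and orthogonal least squares succeed when $t<1/(2s-1)$ [7, 8], and in $O(s)$ steps under the restricted isometry property (RIP) [9, 10]. The RIP constant $0.205$ of subspace pursuit [11], used in Theorem 3 of [5], has been raised to $0.4859$ [12]. These results do not cover the Bayesian algorithm itself, which shrinks coefficients, revises its hyper-parameters and may run indefinitely. We know of no earlier RIP guarantee for it.

We give three theorems. Theorem 1 bounds the cost function on models of small effective size. Theorem 2 gives the optimal coherence condition at every variance. Theorem 3, the main result, gives recovery under the RIP. Both recovery theorems cover all the selection criteria of [5].

## 2. SPARSE BAYESIAN LEARNING

The measurements are
$$y=\Phi x+z,$$
where $\Phi\in\mathbb R^{m\times n}$ has unit-norm columns $\phi_i$, the signal $x$ is supported in a set $T$ of size $s\ge1$, and $z$ is arbitrary noise. The model has a fixed noise variance $\sigma^2>0$ and prior variances $\gamma_i=1/\alpha_i\in[0,\infty)$. Column $i$ is *active* if $\gamma_i>0$, and $\mathcal I$ denotes the active set. With $\Gamma=\operatorname{diag}(\gamma)$, the cost is
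$$\mathcal L=\log|C|+E,\qquad C=\sigma^2I+\Phi\Gamma\Phi^T,\qquad E=y^TC^{-1}y .$$
The posterior mean and covariance are $\mu$ and $\Sigma$. Dividing $x,y,z$ by $\sigma$ and $\gamma$ by $\sigma^2$ changes the cost only by a constant. **We therefore take $\sigma=1$ except where it is displayed.**

Let $C_{-i}$ be $C$ with $\gamma_i$ set to zero, and put
$$s_i=\phi_i^TC_{-i}^{-1}\phi_i\le 1,\quad S_i=\phi_i^TC^{-1}\phi_i,\quad Q_i=\phi_i^TC^{-1}y,\quad u_i=Q_i^2/S_i .$$
The Woodbury formula gives
$$Q=\Phi^T(y-\Phi\mu),\quad \mu_i=\gamma_iQ_i,\quad S_i=\frac{s_i}{1+\gamma_is_i}\le\frac1{1+\gamma_i},\quad \Sigma_{ii}=\frac{\gamma_i}{1+\gamma_is_i}. \tag{1}$$
In particular $(1+\gamma_i)Q_i^2\le u_i$. We also use the ridge identity
$$y^TC^{-1}y=\min_w\Big\{\|y-\Phi w\|^2+\sum_i w_i^2/\gamma_i\Big\}, \tag{2}$$
whose minimiser is $\mu$. In such sums, $\gamma_i=0$ forces $w_i=0$ and the term is read as zero.

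An *update* of column $i$ minimises $\mathcal L$ over $\gamma_i\ge0$. Its *gain* $\Delta_i$ is the resulting decrease in cost.

**Algorithm 1** (fast marginal likelihood maximisation)

*Initialise:* $\gamma=0$.

*Iteration* $k=0,1,\dots$:

- Among the inactive columns with $u_i>1$, if there are any, nominate one by a fixed criterion: (a) largest gain, (b) largest $|\mu_i|$ after the update, (c) smallest $\alpha_i$ after the update, or (d) largest $|Q_i|$.
- Among the nominee and the active columns, update one with the largest gain. Call this gain $G_k$. If there is no column to update, leave $\gamma$ unchanged and put $G_k=0$.

Ties are broken arbitrarily. With (a), this is the greedy algorithm of [2]. Criteria (a)–(c) are those of [5, Theorem 2], and (d) is that of [5, Theorem 3]. Since $\mathcal L\ge0$, we always have $G_k\to0$.

We call an update a *raise* if $u_i>1$ and a *cut* otherwise. Additions are raises and deletions are cuts.

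**Lemma 1.**

1. *A raise has gain $u_i-1-\log u_i$. It lowers $E$ by at least $\Delta_i$, leaves $\gamma_i\ge\Delta_i$, and multiplies $1+\gamma_i$ by at most $u_i/s_i$.*
2. *A cut increases $E$ by at most $1$ and divides $1+\gamma_i$ by at least $\exp(\Delta_i)$.*
3. *Before the update, $u_i\le(1+\sqrt{\Delta_i})^2$ and $1+\gamma_is_i\le2\exp(\Delta_i+1)(1+\mu_i^2)$.*
4. *If $j$ is the nominee and $i$ is inactive, then $|Q_i|\le|Q_j|/S_j$.*

*Proof:* Replace $\gamma_i$ by $\gamma_i'$ and set
$$v=1+(\gamma_i'-\gamma_i)S_i=\frac{1+\gamma_i's_i}{1+\gamma_is_i}.$$
Then $\log|C|$ increases by $\log v$ and $E$ decreases by $u_i(1-1/v)$. The optimal choice is
$$v=\max\{u_i,\ (1+\gamma_is_i)^{-1}\}. \tag{3}$$

For a raise, $v=u_i$ and $\gamma_i'-\gamma_i=(u_i-1)/S_i$. Part 1 follows because $s_i/(1+\gamma_i)\le S_i\le1$.

For a cut, $u_i\le v\le1$. The increase in $E$ thus lies in $[0,1]$, and
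$$-\log v-1\le\Delta_i\le-\log v .$$
Since $(1+\gamma_i')/(1+\gamma_i)\le v$, part 2 follows.

The first bound in part 3 follows from $u-1-\log u\ge(\sqrt u-1)^2$. For the second, both kinds of update have $v\ge\exp(-\Delta_i-1)$. By (3), the bound is immediate unless $u_i\ge\exp(-\Delta_i-1)$ and $\gamma_is_i\ge1$. In that case it follows from $\mu_i^2=\gamma_i^2S_iu_i\ge\gamma_iu_i/2$.

For part 4, if $u_i\le u_j$ then $Q_i^2\le u_j\le Q_j^2/S_j^2$. Suppose $u_i>u_j$, which cannot happen under (a). Criteria (b) and (c) maximise $(u/S)(1-1/u)^2$ and $(u/S)(1-1/u)$ respectively. Both force $u_i/S_i\le u_j/S_j$, that is, $|Q_i|/S_i\le|Q_j|/S_j$. Under (d) the claim is immediate. ∎

## 3. BOUNDS ON THE COST FUNCTION

Let $\xi=\Phi^Tz$, and let $\nu^2$ be the sum of the $s$ largest values of $\xi_i^2$. In this section and Section 5 we assume, for some $\delta\in[0,1)$ and some integer $M\ge8$, that
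$$\|\Phi v\|^2\ge(1-\delta)\|v\|^2\ \text{ for all $Ms$-sparse }v,\qquad \sigma^2\ge M\nu^2/s. \tag{4}$$
Put $\rho=(1-\delta)/2$. The letter $K$ denotes constants, at least $1$, that may change from line to line. They depend only on $\delta$, and in particular **not on $M$**.

We measure the size of a model by
$$d=\sum_ip_i,\qquad p_i=\frac{\gamma_i}{1+\gamma_i},$$
and call $\gamma$ *light* if $d\le Ms/4$. A light model may have many active columns, so (4) does not apply to it directly. We use random sparsification, as in Maurey's method and the transfer principle of [13]. The probabilities $p_i$ come from the equivalence between dropout and ridge regression [14].

**Lemma 2.** *Let $\gamma$ be light and $|A|\le s$. Put $\pi_i=1$ on $A$ and $\pi_i=p_i$ elsewhere. If $v_i=0$ whenever $\pi_i=0$, then*
$$\|\Phi v\|^2+\sum_{i\notin A}v_i^2/\gamma_i\ \ge\ \rho\sum_iv_i^2/\pi_i .$$

*Proof:* Form a random set $J$ by including each $i$ independently with probability $\pi_i$. Let $\tilde v_i=v_i/\pi_i$ on $J$ and $\tilde v_i=0$ elsewhere. Since the columns have unit norm, the left side equals $\mathbb E\|\Phi\tilde v\|^2$.

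Given $i\in J$, the mean of $|J|$ is at most $1+s+d\le Ms/2$. By Markov's inequality, $|J|\le Ms$ with conditional probability at least $1/2$. Hence (4) gives
$$\mathbb E\|\Phi\tilde v\|^2\ge2\rho\sum_i\frac{v_i^2}{\pi_i^2}\,\mathbb P(i\in J,\ |J|\le Ms)\ge\rho\sum_i\frac{v_i^2}{\pi_i}.\qquad∎$$

Taking $A=\{i\}$ and applying (2) to $\phi_i^TC_{-i}^{-1}\phi_i$ gives the first bound below. Switching on the $\gamma_i$ one at a time then gives the other two. For light $\gamma$,
$$s_i\ge\rho,\qquad \sum_i\log(1+\rho\gamma_i)\le\log|C|\le\sum_i\log(1+\gamma_i). \tag{5}$$

Define
$$e=x-\mu,\qquad R=\|\Phi e\|^2+\sum_{i\notin T}\mu_i^2/\gamma_i,\qquad \Pi=\sum_{i\in T}\mu_i^2/\gamma_i .$$
Equation (2) and the relation $Q=\Phi^T\Phi e+\xi$ yield
$$E=\|z\|^2+R+\Pi+2\xi^Te,\qquad R=\sum_{i\in T}e_iQ_i-\xi^Te. \tag{6}$$
Now take $A=T$ and $v=e$ in Lemma 2. Apart from the $s$ largest, every $\xi_i^2$ is at most $\nu^2/s$. Hence $\sum_i\pi_i\xi_i^2\le\nu^2(2+d/s)\le s$. With the Cauchy–Schwarz inequality we obtain, for light $\gamma$,
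$$\rho\|e\|^2\le R,\qquad (\xi^Te)^2\le sR/\rho. \tag{7}$$

**Theorem 1.** *Assume (4), let $\gamma$ be light, and put $\mathcal L_*=\|z\|^2+\sum_{i\in T}\log(1+x_i^2)$. Then*
$$\mathcal L-\mathcal L_*\ge R/4+\rho d-Ks. \tag{8}$$
*If the step taken by Algorithm 1 at $\gamma$ has gain at most $\tau$, where $\tau\ge1$, then also*
$$(1+\gamma_i)Q_i^2\le K\tau\ \text{ for all }i,\qquad R+\Pi\le Ks\tau, \tag{9}$$
$$\mathcal L-\mathcal L_*\le K|T\cup\mathcal I|\,\tau. \tag{10}$$

*Proof:* For $i\in T$,
$$1+x_i^2\le2(1+e_i^2)(1+\mu_i^2)\le\frac8{\rho^2}\Big(1+\frac{\rho e_i^2}4\Big)(1+\rho\gamma_i)\Big(1+\frac{\mu_i^2}{\gamma_i}\Big).$$
Taking logarithms and using (7),
$$\sum_{i\in T}\log(1+x_i^2)\le Ks+R/4+\Pi+\sum_{i\in T}\log(1+\rho\gamma_i).$$
For $i\notin T$ we have $\log(1+\rho\gamma_i)\ge\rho p_i$. Also $2|\xi^Te|\le R/2+2s/\rho$ by (7). Substituting these estimates in (5) and (6) proves (8).

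Suppose the gain is at most $\tau$. By Lemma 1(3), the active columns and the nominee $j$ have $u_i\le4\tau$. By Lemma 1(4), the inactive columns have $Q_i^2\le u_j/S_j\le4\tau/\rho$. If there is no nominee, they have $Q_i^2\le1$. This proves the first bound in (9), and hence $\Pi\le Ks\tau$. Equations (6) and (7) give
$$R\le\sqrt{R/\rho}\,\big(\|Q_T\|+\sqrt s\big),$$
which completes (9).

For active $i$, Lemma 1(3) and (5) give
$$1+\gamma_i\le(4/\rho)\exp(\tau+1)(1+x_i^2)(1+e_i^2).$$
Thus $\log|C|\le\sum_{i\in T}\log(1+x_i^2)+K|\mathcal I|\tau+\|e\|^2$. Together with (6), (7) and (9), this proves (10). ∎

## 4. LIKELIHOOD MAXIMISATION UNDER COHERENCE

Let $t=\max_{i\ne j}|\phi_i^T\phi_j|$. This section does not use (4).

**Theorem 2.** *Let $x$ have support $T$ of size $s$, and let $\sigma>0$. Assume*
$$t<\frac1{2s-1},\qquad \|\Phi^Tz\|_\infty\le\sigma\,\big(1-(2s-1)t\big)\frac{\sqrt{1-t}}{1+t}.$$
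*Under any of the criteria (a)–(d), Algorithm 1 never activates a column outside $T$, and*
$$\limsup_{k\to\infty}\|\mu-x\|_\infty\le5\sigma .$$
*In particular, if $\min_{i\in T}|x_i|>5\sigma$, then the active set eventually equals $T$.*

*Proof:* Put $\beta=1-(s-1)t>st$ and $\varepsilon=\|\xi\|_\infty$. Suppose $\mathcal I\subseteq T$, so that $d\le s$. Gershgorin's theorem gives
$$\Gamma_{\mathcal I}^{-1}+\Phi_{\mathcal I}^T\Phi_{\mathcal I}\succeq\beta\operatorname{diag}(1/p_i)_{i\in\mathcal I}.$$
By the Woodbury formula, every inactive $j$ therefore satisfies
$$S_j\ge1-t^2d/\beta\ge1-td/s\ge1-t. \tag{11}$$

Assume that the next step activates some $j\notin T$. Then $u_j>1$, and comparing gains shows that $u_i\le u_j$ for every active $i$. Hence
$$Q_i^2\le(1-p_i)Q_j^2/S_j\qquad(i\in\mathcal I).$$
Use Lemma 1(4) for the inactive columns, together with $\sqrt{1-p_i}\le1-p_i/2$. For $s\ge2$ we have $t<1/2$, so (11) gives
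$$\|Q_T\|_1\le\frac{s-d/2}{S_j}|Q_j|\le s|Q_j| .$$
The bound $\|Q_T\|_1\le s|Q_j|$ also holds for $s=1$. Indeed, either $d=0$ and $S_j=1$, or the column in $T$ is active and $(1-d)/S_j\le1$.

Since $e$ is supported in $T$,
$$\|Q_T\|_1\ge\beta\|e\|_1-s\varepsilon,\qquad |Q_j|\le t\|e\|_1+\varepsilon. \tag{12}$$
It follows that $(\beta-st)|Q_j|\le(1+t)\varepsilon$. The noise assumption then gives $Q_j^2\le1-t\le S_j$, contradicting $u_j>1$. Thus $\mathcal I\subseteq T$ at every step.

If some column of $T$ is inactive, (11) shows that any nominee has $S_j\ge2/3$. As $G_k\to0$, parts 3 and 4 of Lemma 1 give $\limsup\|Q_T\|_\infty\le\sqrt{3/2}$. Finally $\beta\|e\|_\infty\le\|Q_T\|_\infty+\varepsilon$, where $\beta>1/2$ and $\varepsilon\le1$. ∎

The same argument covers the zero-variance algorithms of [5] on noiseless data. There $C^{-1}$ is replaced by the projection orthogonal to the active columns, which have $p_i=1$ and $Q_i=0$. A wrong selection would give $\|Q_T\|_1\le(s-d)|Q_j|/S_j\le s|Q_j|$, and (12) would force $e=0$. So $0.375/s$ can be replaced by $1/(2s-1)$ in [5, Theorem 2]. In this limit, cases (d) and (a) are the known results [7, 8].

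No algorithm can allow $t=1/(2s-1)$ [15]. The $2s$ unit vertices of a regular simplex have this coherence and sum to zero, so two different $s$-sparse signals have the same measurements.

## 5. LIKELIHOOD MAXIMISATION UNDER THE RIP

When $n\ge2m$, the Welch bound gives $t^2\ge1/(2m)$. Coherence conditions of the above kind therefore need $m$ of order at least $s^2$. Our main theorem removes this restriction.

**Theorem 3.** *For every $\delta\in[0,1)$ there are constants $M$ and $K$, depending only on $\delta$, with the following property. Let $x$ be $s$-sparse, let $\sigma>0$, and assume (4). Under any of the criteria (a)–(d), the $k$-th iterate of Algorithm 1 satisfies, for every $k\ge0$,*
$$\|\mu-x\|^2\le K\Big(\exp\Big(-\frac{k}{Ks}\Big)\|\Phi x\|^2+s\sigma^2\Big), \tag{13}$$
$$\sum_i\frac{\gamma_i}{\sigma^2+\gamma_i}\le Ks,\qquad \operatorname{tr}\Sigma\le Ks\sigma^2. \tag{14}$$
*Suppose further that $z=0$ and $x_{\min}:=\min_{i\in T}|x_i|\ge K\sqrt s\,\sigma$. Then for all large $k$ the active set is exactly $T$, and $\|\mu-x\|\le K\sqrt s\,\sigma^2/x_{\min}$.*

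The difficulty is to keep the model light. Theorem 1 alone allows order $s$ additions each time the gain halves. This would make the required RIP order grow without bound as $\sigma\to0$. Zhang [9] removed the corresponding logarithm for OMP by treating the entries of $x$ scale by scale, and we borrow that idea. Here, however, a selected column remains penalised and can later be cut or deleted. The next lemma accounts for these events.

**Lemma 3.** *There are $\tau_0\ge1$ and $K_1$, depending only on $\delta$, such that the following holds under (4). Suppose that iterates $0,\dots,H$ are light and that $G_0,\dots,G_{H-1}>\tau_0$. Then the number $W$ of raises outside $T$ in these $H$ steps is at most $K_1s$.*

*Proof:* Write $E_k$ and $\mathcal L_k$ for the values before step $k$, and let $\lambda_k=\min_{l\le k}G_l$. A *level* is a number $\tau\ge\lambda_{H-1}$. For each level, let $k(\tau)$ be the first $k$ with $G_k\le\tau$. Every step before $k(\tau)$ has gain greater than $\tau$, and $k\ge k(\tau)$ if and only if $\lambda_k\le\tau$.

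*Step 1: a summable weight.* Give step $k$ the weight
$$b_k=G_k\lambda_k^{-5/4}\ge\lambda_k^{-1/4}.$$
Throughout, $|T\cup\mathcal I|\le s+W$. By (8) and (10), the steps with $\tau/2<\lambda_k\le\tau$ have total gain at most $\mathcal L_{k(\tau)}-\mathcal L_H\le K(s+W)\tau$. Summing over $\tau=2\tau_0,4\tau_0,\dots$ gives
$$B:=\sum_{k<H}b_k\le K(s+W)\tau_0^{-1/4}. \tag{15}$$

*Step 2: counting raises.* For $i\in T$, let $W_i$ be the number of raises of $i$ and let $B_i$ be their total weight. By Lemma 1, the ratio $(E_k-E_{k+1})/\lambda_k$ is at least $1$ for a raise and at least $-b_k$ for a cut. Writing $1/\lambda_k=\int_{\lambda_k}^\infty\tau^{-2}\,d\tau$ and telescoping,
$$W+\sum_{i\in T}W_i-B\le\int_{\lambda_{H-1}}^\infty\big(E_{k(\tau)}-E_H\big)\frac{d\tau}{\tau^2}.$$
By (6) and (7), $E_H\ge\|z\|^2-s/\rho$. At iterate $k(\tau)$ the same equations give
$$E-\|z\|^2=\Pi+2\sum_{i\in T}e_iQ_i-R\le\sum_{i\in T}w_i(\tau),$$
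where
$$w_i(\tau)=\gamma_iQ_i^2+2e_iQ_i-\rho e_i^2 .$$
We claim that, for each $i\in T$,
$$\int_{\lambda_{H-1}}^\infty w_i(\tau)\frac{d\tau}{\tau^2}\le W_i+K+KB_i. \tag{16}$$
The coefficient of $W_i$ is exactly one, so the raises inside $T$ cancel. With (15), the claim gives
$$W\le Ks+K(s+W)\tau_0^{-1/4},$$
and the lemma follows for large $\tau_0$. It remains to prove (16).

*Step 3: bounds at a single level.* Fix $i\in T$, evaluate all quantities at iterate $k(\tau)$, and put
$$a=a(\tau)=x_i^2/(1+\gamma_i).$$
Only levels with $w_i>0$ need be considered. At such a level, (9) implies $|e_i|\le K\sqrt\tau$. Since $x_i=\gamma_iQ_i+e_i$, we also have $w_i\le2x_iQ_i$. Using (9) again,
$$a\le K\tau,\qquad w_i\le K\sqrt{a\tau}. \tag{17}$$
Consequently, a set of these levels on which $a$ is constant contributes at most
$$K\sqrt a\int_{a/K}^\infty\tau^{-3/2}\,d\tau\le K \tag{18}$$
to (16).

The levels with $\tau\ge x_i^2$ contribute at most $K$, because $w_i\le K|x_i|\sqrt\tau$. So do the levels with $a\le1$. We may therefore assume that $\tau<x_i^2$ and $a>1$. We split the remaining levels into two classes.

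*Step 4: levels with $\gamma_i\ge\sqrt\tau$.* Here $|Q_i|$ and $|e_i|/\sqrt{1+\gamma_i}$ are at most $K\tau^{1/4}$. Also $0\le\sqrt{\gamma_i}-\gamma_i/\sqrt{1+\gamma_i}\le1$. Hence
$$\big|\sqrt a-\sqrt{\gamma_i}\,|Q_i|\big|\le K\tau^{1/4},\qquad |a-\gamma_iQ_i^2|\le K\tau^{3/4}.$$
Column $i$ is active, so Lemma 1(3) gives $\gamma_iQ_i^2\le(1+\sqrt\tau)^2$. Moreover $w_i\le\gamma_iQ_i^2+Q_i^2/\rho$. For large $\tau_0$ we obtain
$$w_i\le a+K\tau^{3/4},\qquad 1<a\le\tau+K\tau^{3/4}\le2\tau. \tag{19}$$
The term $K\tau^{3/4}$ in the bound on $w_i$ contributes at most $K$ to (16).

The raises of $i$ divide the iterates into $W_i+1$ epochs, and within an epoch $a$ changes only through cuts, which increase it. Let $\tau'<\tau$ be levels of the present class whose iterates lie in one epoch. A cut of $i$ between these iterates would have gain greater than $\tau'$. Lemma 1(2) would then give $a(\tau')\ge\exp(\tau')a(\tau)>2\tau'$, contrary to (19).

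Thus $a$ is constant on the levels of this class in any one epoch. If $\tau_1$ is their infimum, the integral of $a/\tau^2$ over them is at most
$$a/\tau_1\le1+K\tau_1^{-1/4}.$$
If the epoch ends with a raise at step $k$, then $\lambda_k\le\tau_1$, so this is at most $1+Kb_k$. The last epoch contributes at most $2$. Altogether this class contributes at most $W_i+K+KB_i$.

*Step 5: levels with $\gamma_i<\sqrt\tau$.* By (17), $|x_i|\le K\tau^{3/4}\le\tau$ for large $\tau_0$. These levels therefore satisfy
$$1<|x_i|\le\tau<x_i^2,\qquad \gamma_i<|x_i|.$$
Group them by the number of updates of $i$ made before $k(\tau)$. Each group contributes at most $K$, by (18). Choose one level from each group, and let $\tau>\tau'$ be two consecutive choices.

The last update of $i$ before $k(\tau')$ occurs at or after step $k(\tau)$, and its gain exceeds $\tau'$. It cannot be a raise, since a raise would leave $\gamma_i>\tau'$. So it is a cut, and just before it $1+\gamma_i\ge\exp(\tau')\ge\exp(|x_i|)$. At iterate $k(\tau)$, however, $1+\gamma_i\le1+|x_i|$. By Lemma 1(1) and (5), the intervening raises of $i$ satisfy
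$$\sum\log(u_i/\rho)\ge|x_i|-\log(1+|x_i|)\ge0.3\,|x_i| .$$
For such a raise at step $k$ we have $1\le\lambda_k\le\tau<x_i^2$. Lemma 1(3) then gives
$$\log(u_i/\rho)\le KG_k^{1/4}\le KG_k\lambda_k^{-3/4}=Kb_k\lambda_k^{1/2}\le K|x_i|\,b_k .$$
The intervening raises therefore have total weight at least $1/K$.

Different consecutive pairs involve disjoint sets of steps, so there are at most $1+KB_i$ groups. This class contributes at most $K+KB_i$, which proves (16). ∎

*Proof of Theorem 3:* Let $k_0$ be the first index with $G_{k_0}\le\tau_0$, and require $M\ge4(K_1+2)$. We claim that
$$|T\cup\mathcal I|\le(K_1+1)s\qquad(k\le k_0). \tag{20}$$
This holds initially. If it holds up to iterate $H-1$, where $H\le k_0$, then iterate $H$ has at most one more active column and is light. Lemma 3 then gives (20) at iterate $H$.

By (10) and (20), $\mathcal L_{k_0}-\mathcal L_*\le K_2s$ for some $K_2$ depending only on $\delta$. The cost never increases. By (8), every light iterate from $k_0$ onwards therefore has $d\le K_3s$, with $K_3$ independent of $M$. A single update increases $d$ by at most one. Requiring also $M\ge4(K_3+1)$, we conclude by induction that all iterates are light and have $d\le Ks$. Equations (1) and (5) give $\Sigma_{ii}\le p_i/\rho$. This proves (14).

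For $k<k_0$, apply (10) with $\tau=G_k$. It gives $G_k\ge(\mathcal L_k-\mathcal L_*)/(Ks)$, so the positive part of $\mathcal L_k-\mathcal L_*$ contracts by the factor $1-1/(Ks)$. At $\gamma=0$, equations (6) and (7) give $\mathcal L_0-\mathcal L_*\le2\|\Phi x\|^2+s/\rho$. Hence, for every $k$,
$$\mathcal L_k-\mathcal L_*\le2\exp\Big(-\frac k{Ks}\Big)\|\Phi x\|^2+Ks .$$
Now (7) and (8) prove (13).

For the last assertion, let $z=0$ and consider iterates late enough that $G_k\le1$. By (7) and (9), $\|e\|\le K\sqrt s$. This is at most $x_{\min}/2$ if the constant in the hypothesis is large enough. Every $i\in T$ is then active, with
$$|Q_i|=\gamma_iQ_i^2/|\mu_i|\le8/x_{\min}.$$
Equations (6) and (7) give
$$R\le\|Q_T\|^2/\rho\le64s/(\rho x_{\min}^2),$$
which yields the stated error bound.

For $j\notin T$, put $q_j=(1+\gamma_js_j)Q_j=Q_j+s_j\mu_j$. Then $|q_j|\le\|\Phi e\|+\|e\|\le2\sqrt{R/\rho}$. Enlarging the constant in the hypothesis makes $q_j^2\le\rho/2\le s_j/2$. By (3), such a column cannot be added, and if it is active then any update deletes it. The gain of that deletion is
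$$\log(1+\gamma_js_j)-\frac{\gamma_jq_j^2}{1+\gamma_js_j}\ge\tfrac12\log(1+\rho\gamma_j).$$
The right side is a fixed positive number for as long as $j$ remains active. Since $G_k\to0$, every such column is eventually deleted. ∎

## 6. RANDOM MEASUREMENTS AND NOISE

A Gaussian matrix has the RIP of order $Ms$ with high probability once $m$ exceeds a constant multiple of $s\log(en/s)$ [16]. Normalising its columns changes the lower bound only by a constant factor. For such a matrix, Theorem 3 holds simultaneously for all $s$-sparse signals. With noiseless data it holds for every $\sigma>0$.

Now let $z\sim\mathcal N(0,\varsigma^2I)$. Each $\xi_i$ is $\mathcal N(0,\varsigma^2)$, so convexity gives
$$\mathbb E\exp\Big(\frac{\nu^2}{4s\varsigma^2}\Big)\le\frac1s\sum_i\mathbb E\exp\Big(\frac{\xi_i^2}{4\varsigma^2}\Big)=\frac{\sqrt2\,n}s .$$
By Markov's inequality, the choice
$$\sigma^2=4M\varsigma^2\log\frac{\sqrt2\,n}{s\eta}$$
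satisfies the noise condition in (4) with probability at least $1-\eta$. On that event, after $O\big(s\log(2+\|\Phi x\|/\sigma)\big)$ steps and at all later steps,
$$\|\mu-x\|^2+\operatorname{tr}\Sigma=O\Big(s\varsigma^2\log\frac{\sqrt2\,n}{s\eta}\Big).$$
The left side is the mean squared distance from a posterior sample to $x$. For fixed $\eta$ and $s\ll n$, the right side has the order of the minimax lower bound [17]. Replacing $s$ by $1$ in the choice of $\sigma$ removes the need to know the sparsity, at the price of $\log n$ in place of $\log(n/s)$.

The model variance does have to exceed the true one in general. If $\Phi=I$, $x=0$ and $\sigma=\varsigma$, the algorithm retains every column with $|y_i|>\varsigma$, and the squared error is of order $n\varsigma^2$.

## 7. CONCLUSION

Greedy marginal likelihood maximisation recovers sparse signals without passing to a zero-variance limit. It does so under the optimal coherence condition, and from order $s\log(en/s)$ measurements under the RIP, for each selection criterion of [5]. The constants in Theorem 3 have not been optimised and are not meant to compete with the explicit constants known for least-squares pursuits. The analysis keeps $\sigma^2$ fixed and does not cover its re-estimation during the iteration.
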